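# Gradient-Free Methods for Heavily Constrained Nonconvex Optimization with Noise: The Cost per Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In many black-box problems there are a large number $m$ of constraints, and each can only be sampled. We determine, up to logarithmic factors, how many samples each constraint needs. We consider Lipschitz, possibly nonsmooth and nonconvex functions on $\mathbb R^d$, with bounded noise variance and a uniform constraint qualification. The goal is a Goldstein $(\delta,\epsilon)$-KKT point with $\delta\le\epsilon$.

When the samples are Lipschitz in mean square, a single-loop method needs $O(m\log(2m)\,\epsilon^{-3}+d\,\delta^{-1}\epsilon^{-3})$ two-point evaluations of individual functions. Thus $m$ multiplies neither $d$ nor $1/\delta$. With stochastic gradients the factor $d$ disappears. We also prove that every randomized algorithm needs $\Omega(m\epsilon^{-3}+\epsilon^{-4})$ calls in high dimension. For smooth problems with stochastic gradients, this settles the complexity for every $m$, up to one factor $\log(2m)$.

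For sufficiently large $m$ and $d$, we obtain matching bounds in three more cases. With one-point noisy values, the cost per constraint is $\tilde\Theta(\epsilon^{-7/2})$ for smooth functions and $\tilde\Theta(\epsilon^{-4})$ for nonsmooth ones. For averages of $n\lesssim\epsilon^{-2}$ Lipschitz terms, it is $\tilde\Theta(\sqrt n\,\epsilon^{-2})$.

## 1. Introduction

Zeroth-order methods optimize a model through function values alone. They are used when the objective and the constraints come from a simulator, or from a system that cannot be differentiated.

Shi, Gao and Gu (2022) drew attention to the *heavily constrained* case, in which checking all constraints at every iteration is too expensive. Their method, DSZOG, keeps a distribution over the constraints and evaluates only a few sampled ones. Its iteration bound is $O(\kappa^6\epsilon^{-4})$, but the number of constraints enters through the condition number $\kappa$ and the variance bounds. The analysis therefore does not show how much sampling saves.

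Their fairness application raises a further difficulty. Each constraint there is a nonsmooth average over a data set, whereas the analysis assumes smoothness and exact constraint values. Once the data are sampled too, we no longer know which constraints are active. Estimating all of them to accuracy $\epsilon$ at one point already costs about $m\epsilon^{-2}$ samples.

This paper asks how much more it costs to optimize. With two-point evaluations or stochastic gradients, the answer is a factor of $1/\epsilon$. Each constraint then needs about $\epsilon^{-3}$ samples, which is less than the $\epsilon^{-4}$ needed for one unconstrained smooth objective. Table 1 summarizes the results.

**Table 1.** Oracle calls for nonconvex constrained problems. Logarithms are omitted, and the initial gap and regularity constant are fixed. The earlier works use differing assumptions and KKT criteria. Our lower bounds hold under the conditions of Theorem 6.1, and "poly" depends on $m$ only through $\log m$.

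| Reference | Feedback | Upper bound | Lower bound |
|---|---|---|---|
| Shi et al. (2022) | exact constraint values | $\kappa^6\epsilon^{-4}$, $m$ implicit | |
| Ma et al. (2020); Boob et al. (2023) | stochastic gradients | $\epsilon^{-6}$ for fixed $m$ | |
| Li et al. (2024); Alacaoglu and Wright (2024); Chen et al. (2025) | stochastic gradients | $\epsilon^{-5}$ for fixed $m$ | |
| This paper | stochastic gradients, smooth | $m\epsilon^{-3}+\epsilon^{-4}$ | $m\epsilon^{-3}+\epsilon^{-4}$ |
| This paper | two-point, nonsmooth | $m\epsilon^{-3}+d\delta^{-1}\epsilon^{-3}$ | $m\epsilon^{-3}+\epsilon^{-4}$ |
| This paper | one-point, smooth | $m\epsilon^{-7/2}+\mathrm{poly}$ | $m\epsilon^{-7/2}$ |
| This paper | one-point, nonsmooth | $m\epsilon^{-4}+\mathrm{poly}$ | $m\epsilon^{-4}$ |
| This paper | finite sums, nonsmooth | $m\sqrt n\,\epsilon^{-2}+\mathrm{poly}$ | $m\sqrt n\,\epsilon^{-2}$ |

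**Contributions.**

1. We give a single-loop method that pays for the constraints by the distance it travels, not by its number of iterations. This distance is $O(1/\epsilon)$ whatever the dimension or smoothness.
2. We construct one family of hard instances showing that the coefficient of $m$ is optimal, up to logarithms, for all four kinds of feedback.
3. Both bounds also hold, without a constraint qualification, for finding stationary points of the largest of $m$ nonconvex expected losses. This is nonconvex group distributionally robust optimization (group DRO).

## 2. Related Works

### 2.1. Methods for Many or Noisy Constraints

Sampling constraints from a learned distribution appears in Clarkson et al. (2012) and Cotter et al. (2016). For a maximum of convex functions with exact oracles, Carmon et al. (2021) found the optimal cost per function. For convex group DRO with stochastic gradients, the sample complexity is $\tilde\Theta(m\epsilon^{-2})$ (Soma et al., 2022; Haghtalab et al., 2022). Theorem 6.1 shows that finding a stationary point in the nonconvex case is strictly harder.

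Zeroth-order methods for stochastic functional constraints were studied by Nguyen and Balasubramanian (2023) and, for convex problems, by Abronin et al. (2026). The stochastic first-order results closest to ours are those in Table 1. Goldstein stationarity under constraints was studied by Grimmer and Jia (2025) with exact oracles, and by Buzaglo and Kornowski (2026) with a projection or linear minimization oracle.

### 2.2. Momentum, Variance Reduction and Lower Bounds

We use several known tools.

- Our primal update is the online-to-nonconvex conversion of Cutkosky et al. (2023), in the smoothed form of Kornowski and Shamir (2024). The term $d\delta^{-1}\epsilon^{-3}$ is their unconstrained rate.
- Tracking a quantity through its increments is the idea behind SPIDER (Fang et al., 2018). Clipping inside multiplicative weights follows Clarkson et al. (2012).
- Rejection sampling from predicted softmax weights follows Asi et al. (2021) and Carmon et al. (2024).
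- The lower bound uses the random rotation of Carmon et al. (2020), the Bernoulli masking and progress gate of Arjevani et al. (2023), and the hidden indices of Carmon et al. (2021).

Our contribution is to run the constraint estimates on a slower clock than the primal updates, and to show that the resulting cost cannot be avoided.

## 3. Preliminaries

### 3.1. Problem Setting

We study
$$\min_{w\in\mathbb R^d} f_0(w)\quad\text{s.t.}\quad f_j(w)\le0,\quad j=1,\dots,m, \tag{1}$$
where $f_j(w)=\mathbb E\,F_j(w,\xi)$ for $0\le j\le m$. An oracle call concerns a single index $j$.

**Assumption 3.1.** Every $f_j$ is $1$-Lipschitz, and $\operatorname{Var}F_j(w,\xi)\le1$ for all $w$. One of the following oracles is available.

- **Gradient (G).** It returns $F_j(w,\xi)$ and, where it exists, $\nabla F_j(w,\xi)$, for a fresh $\xi$.
- **Two-point (2P).** Given $w,w'$, it returns $F_j(w,\xi)$ and $F_j(w',\xi)$ for one fresh $\xi$.
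- **One-point (1P).** It returns $F_j(w,\xi)$ for a fresh $\xi$.
- **Finite-sum (FS).** Here $\xi$ is uniform on $[n]$, and the oracle returns $F_j(w,\xi)$ for a $\xi$ chosen by the algorithm.

For G, 2P and FS, the function $F_j(\cdot,\xi)$ is $G_j(\xi)$-Lipschitz with $\mathbb E\,G_j(\xi)^2\le1$. For 1P, every $f_j$ has an $L$-Lipschitz gradient, where $L\in[1,\infty]$ and $L=\infty$ means that no smoothness is assumed.

### 3.2. Reformulating the Constrained Problem

Let $f_+=\max\{0,f_1,\dots,f_m\}$. Given a penalty parameter $\beta$, put $M=m+1$ and
$$h_j=\frac{f_0+\beta f_j}{1+\beta}\quad(j\le m),\qquad h_M=\frac{f_0}{1+\beta}. \tag{2}$$
Minimizing the exact penalty $f_0+\beta f_+$ is then the problem
$$\min_w\ \Phi(w):=\max_{j\in[M]}h_j(w). \tag{3}$$
The $h_j$ satisfy Assumption 3.1, and a call to $h_j$ costs at most two original calls. Unless (2) is mentioned, $h_j=\mathbb E\,H_j(\cdot,\xi)$ will denote arbitrary functions satisfying that assumption.

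## 4. Proposed Method

### 4.1. Doubly Stochastic Estimators

Let $b$ be uniform in the unit ball, and let $h_j^\mu(w)=\mathbb E\,h_j(w+\mu b)$. This function is continuously differentiable, $1$-Lipschitz, and within $\mu$ of $h_j$.

For oracle G, we estimate $\nabla h_j^\mu(w)$ by $\nabla H_j(w+\mu b,\xi)$. For the other oracles we use
$$\frac d{2\mu}\big(H_j(w+\mu e,\xi)-H_j(w-\mu e,\xi')\big)e,$$
where $e$ is uniform on the unit sphere. We take $\xi'=\xi$ for 2P and FS, and an independent $\xi'$ for 1P. These estimators are unbiased. Their second moments are at most $V_0$, where

- $V_0=1$ for G;
- $V_0=O(d)$ for 2P and FS (Shamir, 2017);
- $V_0=2d^2/\mu^2$ for 1P, provided $\mu\le1$.

For G and 2P we also estimate the increment $h_j^\mu(w')-h_j^\mu(w)$. With $\sigma$ uniform on $[0,1]$, let
$$X_j(w,w')=\begin{cases}\langle\nabla H_j(w+\sigma(w'-w)+\mu b,\xi),\,w'-w\rangle&\text{for G},\\ H_j(w'+\mu b,\xi)-H_j(w+\mu b,\xi)&\text{for 2P}.\end{cases}$$
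This costs one call and is unbiased. Its second moment has no dimension factor:
$$\mathbb E\,X_j(w,w')^2\le\|w'-w\|^2. \tag{4}$$

### 4.2. Momentum and Constraint Tracking

The method keeps a score $u_j\approx h_j(w)$ for every $j$. It samples indices from $\nabla S(u)$, where
$$S(u)=\tau\log\sum_{j}e^{u_j/\tau}.$$

Suppose $\Phi(w_1)-\inf\Phi\le\Delta$. Let $\delta\le\epsilon\le1/4$ be powers of two. Let $\ell$ and $V$ be the least powers of two with $\ell\ge\log(2M)$ and $V\ge\max\{1,V_0,\delta\ell\}$. Set
$$\tau=\frac\epsilon\ell,\quad \rho=\epsilon\tau,\quad \mu=\min\Big\{\frac\delta2,\frac\tau4\Big\},\quad K=\frac V{\epsilon^2},\quad D=\frac{\delta}{2K},\quad \eta=\frac D{\sqrt{VK}},\quad \Lambda=\Big\lceil\frac\Delta\epsilon\Big\rceil.$$

Every step has length at most $D$. We group consecutive steps in three ways.

- A *window* has $K$ steps and covers distance at most $\delta/2$.
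- A *round* has $\rho/D$ steps and covers distance at most $\rho$.
- An *epoch* has $1/D$ steps and covers distance at most $1$.

All three counts are integer powers of two. The windows partition each epoch, and so do the rounds.

**Algorithm 1 (oracles G and 2P).** For $t=1,\dots,\Lambda/D$:

1. If $t$ begins an epoch, set each $u_j$ to the median of $2\ell+1$ averages, each of $\epsilon^{-2}$ fresh values $H_j(w_t,\xi)$.
2. If $t$ begins a window, set $z_t=0$.
3. Put $p_t=\nabla S(u)$. Draw $j_t\sim p_t$ and $\sigma_t$ uniform on $[0,1]$. Let $g_t$ estimate $\nabla h_{j_t}^\mu(w_t+\sigma_tz_t)$.
4. Set $w_{t+1}=w_t+z_t$. Let $z_{t+1}$ be the projection of $z_t-\eta g_t$ onto the ball of radius $D$.
5. If $t$ ends a round that began at $w$, add to each $u_j$ a fresh $X_j(w,w_{t+1})$, clipped to $[-\tau,\tau]$.

Output the first point of a uniformly random window, with the average of $p_t$ over that window.

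Only lines 1 and 5 visit all constraints. The number of times they run does not depend on $d$ or $\delta$.

### 4.3. One-Point and Finite-Sum Feedback

For 1P and FS we simulate the *ideal version* of Algorithm 1, in which $u_j=h_j^\mu(w)$ exactly at the start and end of each round. To sample from its distribution, we predict every score within $\tau$ and correct the prediction by rejection sampling.

The predictions are sums of increments over dyadic pieces of the trajectory. For smooth 1P problems, we measure a short increment by extending the segment and dividing the observed difference by the extension factor. This reduces the noise at a controlled cost in bias. Appendix A.5 gives the details.

## 5. Convergence Analysis

All proofs are in the appendix.

### 5.1. Stationary Points

Let $\partial_\delta f(w)$ be the Goldstein subdifferential, the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $w$. For Lipschitz $f$, we use the inclusion $\nabla f^\mu(w)\in\partial_\mu f(w)$ (Lin et al., 2022).

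**Definition 5.1.** A point $w$ is a *$(\delta,\epsilon)$-KKT point* of (1) if there are $\alpha_j\ge0$ and $g_j\in\partial_\delta f_j(w)$ such that
$$\Big\|g_0+\sum_{j=1}^m\alpha_jg_j\Big\|\le\epsilon,\qquad f_+(w)\le\epsilon,\qquad \sum_{j=1}^m\alpha_j|f_j(w)|\le\epsilon.$$

We measure infeasibility by the largest violation, whereas Shi et al. use the Euclidean norm of the violations.

**Definition 5.2.** A point $w$ is *$(\delta,\epsilon)$-stationary* for (3) if there are a probability vector $p$ and $g_j\in\partial_\delta h_j(w)$ such that
$$\Big\|\sum_jp_jg_j\Big\|\le\epsilon,\qquad \Phi(w)-\sum_jp_jh_j(w)\le\epsilon.$$

The next assumption is needed only to pass from (3) to (1).

**Assumption 5.3.** There is a known $\gamma\in(0,1]$ with the following properties.

1. If $f_+(w)>0$ and a probability vector $p$ on $[m]$ satisfies $\sum_jp_jf_j(w)\ge f_+(w)/2$, then $\|\sum_jp_jg_j\|\ge\gamma$ for all $g_j\in\partial_\delta f_j(w)$.
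2. With $\beta=4/\gamma$, the value of $f_0+\beta f_+$ at $w_1$ exceeds its infimum by at most $\Delta$.

The first condition is a uniform Mangasarian–Fromovitz condition at infeasible points. We do not require a feasible start.

**Proposition 5.4.** Let Assumptions 3.1 and 5.3 hold, let $\epsilon\le1$, and define $h_j$ by (2). Every $\big(\delta,\frac{\epsilon}{5(1+\beta)}\big)$-stationary point of (3) is a $(\delta,\epsilon)$-KKT point of (1), with multipliers $\alpha_j=\beta p_j$.

**Remark 5.5.** If all gradients are $1$-Lipschitz and $\delta=\epsilon$, replacing each $g_j$ by $\nabla f_j(w)$ changes the residual by at most $(1+\beta)\epsilon$. We then obtain an ordinary $O(\epsilon)$-KKT point. Conversely, every ordinary $\epsilon$-KKT point satisfies Definition 5.1.

### 5.2. Convergence Rates

For a window $W$, define
$$\bar\nabla_W=\frac1K\sum_{t\in W}\sum_jp_{t,j}\nabla h_j^\mu(w_t+\sigma_tz_t).$$
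The next two lemmas hold under Assumption 3.1, both for Algorithm 1 and for its ideal version.

**Lemma 5.6 (Descent in the softmax).** Fix an epoch, and let $\Gamma$ be the average of $\mathbb E\|\bar\nabla_W\|$ over its windows. The initial and final scores of the epoch satisfy
$$\mathbb E\,[S(u^{\rm end})-S(u^{\rm start})]\le-\Gamma+4\epsilon.$$

**Lemma 5.7 (Error of the scores).** At the start and end of every round, the current scores and point satisfy
$$\mathbb E\max_j|u_j-h_j(w)|\le11\epsilon.$$

**Theorem 5.8.** Let Assumption 3.1 hold, let $0<\delta\le\epsilon\le\min\{1,\Delta\}$, and suppose $\Phi(w_1)-\inf\Phi\le\Delta$. Run with tolerances reduced by an absolute constant, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point of (3) with probability at least $2/3$. Its number of calls is
$$O\Big(\frac{\Delta M\log(2M)}{\epsilon^3}+\frac{\Delta}{\delta\epsilon^3}\Big)\ \text{ for G},\qquad O\Big(\frac{\Delta M\log(2M)}{\epsilon^3}+\frac{\Delta d}{\delta\epsilon^3}\Big)\ \text{ for 2P}.$$

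**Theorem 5.9.** Under the same conditions, the method of Section 4.3 achieves the same guarantee with
$$\tilde O\Big(\frac{\Delta M}{\epsilon^3}\min\Big\{\sqrt{\frac L\epsilon},\frac1\epsilon\Big\}\Big)+P\ \text{ calls for 1P},\qquad \tilde O\Big(\frac{\Delta M\sqrt n}{\epsilon^2}\Big)+P\ \text{ calls for FS}.$$
Here $P$ is a polynomial in $d$, $\Delta$, $1/\delta$ and $\log(2M)$, and $\tilde O$ hides powers of $\log(2M(1+\Delta)/\epsilon)$.

**Corollary 5.10.** Under Assumptions 3.1 and 5.3, and for the same range of $\delta,\epsilon$, these bounds hold for finding a $(\delta,\epsilon)$-KKT point of (1). In that case $M=m+1$, and the constants depend on $\gamma$.

## 6. Lower Bounds

The following theorem applies to all randomized algorithms, with no restriction on their query points, memory or computation.

**Theorem 6.1.** There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $0<\delta\le\epsilon\le c$, $C\epsilon\le\Delta\le1$ and $d\ge C\epsilon^{-4}\log(2m/\epsilon)$. Suppose an algorithm makes at most $N$ calls, and finds a $(\delta,\epsilon)$-KKT point with probability at least $2/3$ on every instance satisfying Assumptions 3.1 and 5.3 with $\gamma=1/2$. Then:

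1. For G and 2P, $N\ge c\Delta(m\epsilon^{-3}+\epsilon^{-4})$, even if every $f_j$ has a $1$-Lipschitz gradient.
2. For 1P, $N\ge c\Delta m\epsilon^{-3}\min\{\sqrt{L/\epsilon},\,1/\epsilon\}$.
3. For FS with $n\le c\epsilon^{-2}$ and $m\ge\epsilon^{-2}$, $N\ge c\Delta m\sqrt n\,\epsilon^{-2}$.

The same bounds hold for stationary points of (3) with $M=m$.

**Remark 6.2.** The terms involving $m$ come from a chain of about $\Delta/(\epsilon r)$ links, each of length about $r$. At each link, one unknown constraint rises above the others by order $\epsilon$, and only that constraint shows the next direction. The feedback model determines how short a link can be while this rise remains hidden in the noise.

## 7. Conclusion

We have determined the cost per constraint, up to logarithms, for four kinds of noisy or sampled feedback. With two-point feedback, constraints add $\tilde O(m\epsilon^{-3})$ calls to the unconstrained rate, and this term is necessary. For smooth problems with stochastic gradients in high dimension, the whole bound $\tilde\Theta(m\epsilon^{-3}+\epsilon^{-4})$ is tight.

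We do not prove that the term $d\delta^{-1}\epsilon^{-3}$ is optimal, and we have not optimized the polynomial $P$. The lower bounds use rare, large noise of bounded variance, so they do not cover light-tailed noise. The results are theoretical, and we report no experiments.

## A. Detailed Proofs

### A.1. Proof of Proposition 5.4

Put $e=\epsilon/5$, and evaluate all functions at the given point. The Clarke sum rule and the convexity of $\partial_\delta f_0$ give $g_j\in\partial_\delta f_j$ with $\|g_0+\sum_j\alpha_jg_j\|\le e$. The second stationarity condition reads
$$\beta\Big(p_Mf_++\sum_{j\le m}p_j(f_+-f_j)\Big)\le e. \tag{5}$$

Suppose $\beta f_+>4e$. Then (5) gives $p_M<1/4$ and $\sum_{j\le m}p_jf_j\ge3f_+/4$. Assumption 5.3 applies to the normalization of $(p_1,\dots,p_m)$, so
$$\Big\|\sum_j\alpha_jg_j\Big\|\ge\tfrac34\beta\gamma=3.$$
Since $\|g_0\|\le1$, this contradicts the gradient bound.

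Hence $\beta f_+\le4e$, and in particular $f_+\le e$. Finally, $|f_j|\le(f_+-f_j)+f_+$, so (5) gives $\sum_j\alpha_j|f_j|\le5e=\epsilon$. ∎

### A.2. Proof of Lemma 5.6

Consider a round from $w$ to $w'$. The distribution $p=\nabla S(u)$ is constant during it. Let $Z_j$ be the clipped increment. Conditionally on the history before line 5, (4) gives
$$\mathbb E Z_j^2\le\rho^2,\qquad \big|\mathbb EZ_j-h_j^\mu(w')+h_j^\mu(w)\big|\le\mathbb E\big[|X_j|\mathbf 1_{|X_j|>\tau}\big]\le\frac{\rho^2}\tau=\epsilon\rho. \tag{6}$$
The exact increments of the ideal version also satisfy (6) and $|Z_j|\le\tau$.

Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$S(u+Z)-S(u)=\tau\log\sum_jp_je^{Z_j/\tau}\le\sum_jp_j\Big(Z_j+\frac{Z_j^2}\tau\Big).$$
The step $z_t$ is fixed before $j_t$, $\sigma_t$ and $g_t$ are drawn. Integrating over $\sigma_t$ therefore gives
$$\mathbb E\langle g_t,z_t\rangle=\mathbb E\sum_jp_j\big(h_j^\mu(w_{t+1})-h_j^\mu(w_t)\big).$$
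We combine these relations and sum over the $1/\rho$ rounds of the epoch:
$$\mathbb E\,[S(u^{\rm end})-S(u^{\rm start})]\le\mathbb E\sum_{t\in\text{epoch}}\langle g_t,z_t\rangle+2\epsilon. \tag{7}$$

Now fix a window $W$. For every $z$ with $\|z\|\le D$, nonexpansiveness of the projection gives the pathwise regret bound
$$\sum_{t\in W}\langle g_t,z_t-z\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t\in W}\|g_t\|^2.$$
The right side has expectation at most $D\sqrt{VK}=KD\epsilon$.

Choose $z$ of length $D$ opposite to $\bar g=K^{-1}\sum_{t\in W}g_t$. The vector $\bar g-\bar\nabla_W$ is an average of $K$ martingale differences, each with second moment at most $V$. Thus $\mathbb E\|\bar g-\bar\nabla_W\|\le\sqrt{V/K}=\epsilon$, and
$$\mathbb E\sum_{t\in W}\langle g_t,z_t\rangle\le-KD\big(\mathbb E\|\bar\nabla_W\|-2\epsilon\big).$$
An epoch has $1/(KD)$ windows. Summing over them and using (7) proves the lemma. ∎

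### A.3. Proof of Lemma 5.7

In the ideal version the error is at most $\mu$. In Algorithm 1 it has four sources.

*Initialization.* Put $k=2\ell+1\ge3$. For $x\ge1$, each average errs by more than $x\epsilon$ with probability at most $x^{-2}$. The median does so with probability at most $(2/x)^k$. Since $M\le2^k$, the largest error exceeds $x\epsilon$ with probability at most $(4/x)^k$. Its expectation is therefore at most $6\epsilon$.

*Smoothing.* Replacing $h_j$ by $h_j^\mu$ at the start of the epoch and at the current point contributes at most $2\mu\le\epsilon$.

*Clipping.* By (6), the conditional biases over at most $1/\rho$ rounds sum to at most $\epsilon$.

*Fluctuation.* Let $Y_j$ be the sum of the centered increments since the epoch began. Each increment is bounded by $2\tau$ and has conditional variance at most $\rho^2$. Hence $\mathbb E\,e^{\pm Y_j/(2\tau)}\le e^{\rho/(4\tau^2)}$. By Jensen's inequality,
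$$\mathbb E\max_j|Y_j|\le2\tau\log(2M)+\frac{\rho}{2\tau}\le\frac52\epsilon.$$

The four contributions total less than $11\epsilon$. ∎

### A.4. Proofs of Theorem 5.8 and Corollary 5.10

We have $\max_ju_j\le S(u)\le\max_ju_j+\epsilon$. By the two lemmas, the expected change of $\Phi$ over an epoch is at most $-\Gamma+27\epsilon$. Summing over the $\Lambda$ epochs shows that the output window satisfies
$$\mathbb E\|\bar\nabla_W\|\le27\epsilon+\Delta/\Lambda\le28\epsilon. \tag{8}$$

Let $(w,\bar p)$ be the output. Each point $w_t+\sigma_tz_t$ in its window lies within $\delta/2$ of $w$, and $\mu\le\delta/2$. So $\nabla h_j^\mu(w_t+\sigma_tz_t)\in\partial_\delta h_j(w)$. By convexity, $\bar\nabla_W=\sum_j\bar p_jg_j$ for some $g_j\in\partial_\delta h_j(w)$.

For $p=\nabla S(u)$ we have
$$\sum_jp_ju_j=S(u)+\tau\sum_jp_j\log p_j\ge\max_ju_j-\epsilon.$$
Each $p_t$ in the window is computed at a point within $\rho+\delta/2\le2\epsilon$ of $w$. Lemma 5.7 and the Lipschitz property then give
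$$\mathbb E\Big[\Phi(w)-\sum_j\bar p_jh_j(w)\Big]\le\epsilon+2(11\epsilon+2\epsilon)=27\epsilon. \tag{9}$$

By (8), (9) and Markov's inequality, the output is $(\delta,550\epsilon)$-stationary with probability at least $0.9$. The same holds for the ideal version. It suffices to divide both tolerances by $550$ and round them down to powers of two.

An epoch uses $M(2\ell+1)\epsilon^{-2}$ calls in line 1, $M\ell\epsilon^{-2}$ calls in line 5, and $2V/(\delta\epsilon^2)$ calls in line 3. Multiplying by $\Lambda\le2\Delta/\epsilon$ and using $V=O(1+V_0+\delta\ell)$ proves Theorem 5.8.

For the corollary, apply Theorem 5.8 or 5.9 to (2), with tolerances $\epsilon'=\epsilon/(5(1+\beta))$ and $\delta'=\min\{\delta,\epsilon'\}$. Then use $\partial_{\delta'}h_j\subseteq\partial_\delta h_j$ and Proposition 5.4. ∎

### A.5. Proof of Theorem 5.9

By A.4, it suffices to simulate the ideal version within total variation distance $0.1$. We use the median-of-means estimator throughout. It estimates the mean of a variable of variance at most $s^2$ to accuracy $\theta$, with failure probability $\chi$, from $O((1+s^2/\theta^2)\log(1/\chi))$ samples.

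**Increments.** We first bound the cost $N(\nu)$ of estimating $h_j(w+v)-h_j(w)$ to accuracy $\theta\le1$, when $\|v\|\le\nu$.

For FS, we can either evaluate all terms or sample differences. Hence
$$N(\nu)=\tilde O\big(1+\min\{n,\ \nu^2/\theta^2\}\big). \tag{10}$$

For 1P, estimating both values directly costs $\tilde O(\theta^{-2})$. If $2L\nu^2\le\theta$, we instead put $\kappa=\theta/(2L\nu^2)\ge1$. By smoothness,
$$\Big|\frac{h_j(w+\kappa v)-h_j(w)}\kappa-\big(h_j(w+v)-h_j(w)\big)\Big|\le\frac{L(\kappa+1)\nu^2}2\le\frac\theta2.$$
It is then enough to estimate $h_j(w+\kappa v)$ and $h_j(w)$ to accuracy $\kappa\theta/4$. The two cases give
$$N(\nu)=\tilde O\big(1+\min\{\theta^{-2},\ L^2\nu^4\theta^{-4}\}\big). \tag{11}$$

**Predictions.** Put $\lambda=\tau/4$. For $0\le i\le\Lambda/\lambda$, let $x_i$ be the iterate after $i\lambda/D$ steps. Set
$$k=\lceil\log_2(\Lambda/\lambda)\rceil+2,\qquad\theta=\tau/(2k).$$

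First estimate each $h_j(x_0)$ to accuracy $\theta$. On reaching $x_i$, let $2^a$ be the largest power of two dividing $i$. Estimate $h_j(x_i)-h_j(x_{i-2^a})$ to accuracy $\theta$, and add the result to the stored estimate at $x_{i-2^a}$. All samples are fresh, so a union bound makes every estimate accurate with probability at least $0.97$.

Each stored value is a sum of at most $k$ estimates, so its error is at most $\tau/2$. At the start of any round, the latest stored values $\hat u_j$ therefore satisfy
$$|\hat u_j-h_j^\mu(w)|\le\tau/2+\lambda+\mu\le\tau. \tag{12}$$

At scale $\nu=2^a\lambda$ there are at most $\Lambda/\nu$ increments per function. For 1P, (11) and $\min\{x,y\}\le x^{3/4}y^{1/4}$ give
$$N(\nu)/\nu=\tilde O\big(\lambda^{-1}+\min\{\lambda^{-1}\theta^{-2},\ \sqrt L\,\theta^{-5/2}\}\big).$$
For FS, (10) gives $N(\nu)/\nu=\tilde O(\lambda^{-1}+\sqrt n/\theta)$.

There are at most $k$ scales, and $\lambda,\theta$ equal $\epsilon$ up to logarithms. Multiplying by $M\Lambda$ gives the leading terms of the theorem. Initialization is absorbed in these terms: per function, it costs $\tilde O(\theta^{-2})$ for 1P and $\tilde O(\min\{n,\theta^{-2}\})$ for FS.

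**Sampling.** Propose $j$ with probability proportional to $e^{\hat u_j/\tau}$. Accept it with probability
$$\min\big\{1,\ \exp\big((h_j^\mu(w)-\hat u_j)/\tau-1\big)\big\}.$$
Under (12), the exponential lies in $[e^{-2},1]$. An accepted index then has exactly the ideal distribution.

Let $I=\Lambda/D$ be the number of steps. Allow $J=\lceil e^2\log(100I)\rceil$ proposals per step. The probability that some step accepts none is at most $0.01$.

For each proposal, estimate $h_j^\mu(w)$ from the values $H_j(w+\mu b,\xi)$, whose variance is at most $2$. Use accuracy $\tau/(100IJ)$ and failure probability $1/(100IJ)$. The acceptance probability is $(1/\tau)$-Lipschitz in this value. So the decisions can be coupled with the exact ones except with total probability $0.02$.

These estimates and the gradient estimates cost a polynomial in $d$, $\Delta$, $1/\delta$ and $\log(2M)$. The total simulation error is below $0.1$. ∎

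### A.6. Proof of Theorem 6.1

We first treat (3). We fix a large absolute constant $A$, then a much larger absolute constant $B$, and finally take $\epsilon$ sufficiently small.

**Step 1: the chain.** Fix a smooth function $s$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $s'>0$ on $(0,1)$. Define
$$\psi(z)=-\int_0^z\big[s(-1-x)+s(x-1)-s(x-12)\big]\,dx.$$
Then $\psi\ge-12$ and $-1\le\psi'\le0$. Moreover, $\psi=0$ on $[-1,1]$, and $\psi'=-1$ on $(-\infty,-2]\cup[2,12]$.

For $y\in\mathbb R^T$, set $y_0=12$ and define, for $1\le t\le T$,
$$\phi_t(y)=s\Big(s(y_{t-1}-8)-s\Big(\frac{y_t+5}{10}\Big)\Big)\cdot\Big[1-s\Big(\sum_{i>t}s(y_i-4)\Big)\Big].$$
These functions take values in $[0,1]$ and have three properties.

- **(a)** The support of $\phi_t$ lies in $\{y_{t-1}\ge8\text{ and }y_i\le5\text{ for all }i\ge t\}$. These closed sets are pairwise disjoint.
- **(b)** We have $\partial_i\phi_t\le0$, unless $i=t-1$ and $8<y_i<9$.
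- **(c)** The gradient and Hessian of $\phi_t$ are bounded in norm by an absolute constant.

The first two follow directly from the definition. For (c), let $\Sigma=\sum_{i>t}s(y_i-4)$. The derivatives of the bracket vanish unless $\Sigma<1$. In that case, $s'^2\le2\|s''\|_\infty s$ gives $\|\nabla\Sigma\|^2\le2\|s''\|_\infty$, while $\nabla^2\Sigma$ is diagonal and bounded. By (a), the bounds in (c) also hold for any sum of distinct $\phi_t$.

**Step 2: the instances.** Define
$$\Pi(w)=\frac{w}{\epsilon\|w\|}\int_0^{\epsilon\|w\|}\big(1-s(x-3)\big)\,dx,\qquad Q(w)=\frac1{4\epsilon}\int_0^{\epsilon\|w\|}s(x-1)\,dx,$$
with $\Pi(0)=0$. The map $\Pi$ is $1$-Lipschitz, is the identity for $\|w\|\le3/\epsilon$, and satisfies $\|\Pi\|\le4/\epsilon$. The second derivatives of $\Pi$ and $Q$ are $O(\epsilon)$.

Let $v_1,\dots,v_T$ be a uniformly random orthonormal system, and put $y_t(w)=\langle v_t,\Pi(w)\rangle/r$. Call a pair $(j,\xi)$ a *hit for $t$* if $j\in J_t$ and $\xi=\xi_t$. Set
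$$H_j(w,\xi)=Q(w)+A\epsilon r\sum_{t=1}^T\psi(y_t)+\frac aq\sum_{t:\ (j,\xi)\text{ is a hit for }t}\phi_t(y),\qquad T=\Big\lfloor\frac{\Delta}{24A\epsilon r}\Big\rfloor.$$
We use four choices of parameters.

| Instance | Oracle | $r$ | $a$ | $q$ | $J_t$ |
|---|---|---|---|---|---|
| I | G, 2P | $1$ | $A\epsilon$ | $B\epsilon^2$ | $\{j_t\}$ |
| II | G, 2P | $B\epsilon$ | $A\epsilon r$ | $B\epsilon^2$ | $[M]$ |
| III | 1P | $B\max\{\epsilon,\sqrt{\epsilon/L}\}$ | $A\epsilon$ | $B\epsilon^2$ | $\{j_t\}$ |
| IV | FS | $B\epsilon\sqrt n$ | $A\epsilon$ | $1/n$ | $\{j_t\}$ |

In I–III, $\xi$ is Bernoulli with mean $q$, every $\xi_t$ equals $1$, and the $j_t$ are independent and uniform on $[M]$. In IV, the $\xi_t$ are independent and uniform on $[n]$, and the $j_t$ are drawn without replacement. There $T\le M/2$, because $M\ge\epsilon^{-2}$.

In every instance $B\epsilon\le r\le1$, and
$$h_j=Q+A\epsilon r\sum_t\psi(y_t)+a\sum_{t:\,j\in J_t}\phi_t(y).$$
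We check the assumptions, taking $B$ large.

- *Lipschitz constant.* We have $A\epsilon\sqrt T\le\sqrt{A/B}$ and $A\epsilon\le a/r\le A/B$. So $\|\nabla(h_j-Q)\|\le1/8$, while $\|\nabla Q\|\le1/4$.
- *Variance.* By (a), it is at most $a^2/q\le A^2/B\le1$.
- *Samples.* In I, II and IV, for each $j$ the last term of $H_j$ is present with probability at most $q$. So the Lipschitz constant of $H_j(\cdot,\xi)$ has $L^2$ norm at most $1/2+O(a/(r\sqrt q))\le1/2+O(A/\sqrt B)\le1$.
- *Smoothness.* We have $\|\nabla^2h_j\|=O(\epsilon+A/B+a/r^2)$. This is at most $1$ in I and II, and at most $L$ in III.
- *Initial gap.* We have $\Phi(0)\le a\le\Delta/2$ and $\inf\Phi\ge-12A\epsilon rT\ge-\Delta/2$.

**Step 3: no point with $y_T(w)<3$ is $(\delta,\epsilon)$-stationary.** Let $p$ satisfy the second condition of Definition 5.2. We find a vector $e$ with
$$\Big\langle\sum_jp_jg_j,e\Big\rangle<-\epsilon\|e\|\quad\text{for all }g_j\in\partial_\delta h_j(w). \tag{13}$$
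For this it suffices to bound each $\langle\nabla h_j(w'),e\rangle$ uniformly over $\|w'-w\|\le\delta$.

If $\|w\|\ge2.5/\epsilon$, take $e=-w/\|w\|$. The derivative of $Q$ along $e$ is at most $-1/5$, and the other terms contribute at most $1/8$. This gives (13).

Otherwise $\Pi$ is the identity on the $\delta$-ball around $w$. Write $y=y(w)$ and $y'=y(w')$, so that $\|y'-y\|_\infty\le\delta/r\le1$. The gradient $\nabla Q(w')$ equals $w'$ times a scalar in $[0,\epsilon]$. Therefore
$$\langle\nabla Q(w'),v_i\rangle\le11\epsilon\quad\text{whenever }y_i'\le11.$$

*Case 1: some $y_i$ lies in $(-\infty,-3]\cup[3,7]$.* Take $e=v_i$. Then $\psi'(y_i')=-1$, and by (b) no $\phi_t$ increases along $e$. Every $h_j$ has derivative at most $(11-A)\epsilon$.

Outside Case 1, let $k$ be the last index in $\{0,\dots,T\}$ with $y_k>7$. Then $k<T$, $y_k'>6$, and $|y'_i|<4$ for all $i>k$. By (a), only $\phi_{k+1}$ can be nonzero near $y'$, and its second factor equals $1$ there.

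*Case 2: $y_k\le10$, so that $k\ge1$.* Take $e=v_k+c_1v_{k+1}$, where $c_1=10\max s'/\min_{[0.1,0.9]}s'$. With this choice, $\phi_{k+1}$ does not increase along $e$. Also $\psi'(y_k')=-1$. Every $h_j$ has derivative at most $(11(1+c_1)-A)\epsilon$.

*Case 3: $y_k>10$.* Now $\phi_{k+1}(y')=s\big(1-s((y'_{k+1}+5)/10)\big)$. By compactness there is an absolute $c_2>0$ such that $\phi_{k+1}\ge c_2$ and $\partial_{k+1}\phi_{k+1}\le-c_2$ for $|y'_{k+1}|\le4$.

At $w$, the functions indexed by $J_{k+1}$ thus exceed all others by at least $c_2a$. In I, III and IV this is at least $2\epsilon$, which forces $p(J_{k+1})\ge1/2$. In II we have $p(J_{k+1})=1$. For $e=v_{k+1}$, the left side of (13) is then at most
$$11\epsilon-\frac{c_2a}{2r}\le\Big(11-\frac{c_2A}2\Big)\epsilon.$$

For large $A$, all three cases give (13).

**Step 4: progress requires hits.** We strengthen the oracle so that a call returns both values and gradients at two points. We compare it with a simulated oracle that runs in stages $1,\dots,T$.

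In stage $t$, the simulation omits $\phi_t,\dots,\phi_T$ and replaces $y_t,\dots,y_T$ by zero. The exception is a call that is a hit for $t$. For that call it also includes $y_t$ and $\phi_t$, and the stage ends.

Suppose $|y_i|<1$ for all $i\ge t$ at the points queried in stage $t$. Near those points, $\psi(y_i)=s(y_i-4)=0$ for $i\ge t$, and $\phi_i=0$ for $i>t$. The term $\phi_t$ occurs in $H_j$ only on a hit. So the simulated and true replies agree.

A point chosen in stage $t$ of the simulation depends on the orthonormal system only through $v_1,\dots,v_{t-1}$. Conditionally on these vectors and the history, each later $v_i$ is uniform on the unit sphere of their orthogonal complement. Since $\|\Pi\|\le4/\epsilon$ and $r\ge\epsilon$, concentration on the sphere gives
$$\Pr(|y_i|\ge1)\le2\exp\big(-(d-T)\epsilon^4/32\big).$$
We may assume $N\le M\epsilon^{-4}$. Take a union bound over $i$, the query points and the output. With probability at least $7/8$, the true and simulated runs agree, and the output has $|y_T|<1$ unless all $T$ stages have ended.

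**Step 5: hits are rare.** Let $\pi=q/M$ in I and III, $\pi=q$ in II, and $\pi=2/(Mn)$ in IV. Put $N_0=\lfloor1/(16\pi)\rfloor\ge1$.

Condition on the simulated history at the start of stage $t$, and on $(J_i,\xi_i)_{i<t}$. Consider the next $N_0$ calls in a run where $\phi_t$ is never shown and the stage never ends. That run is conditionally independent of $(J_t,\xi_t)$. So each of its calls is a hit for $t$ with probability at most $\pi$.

This run agrees with the simulation until the first hit. Hence stage $t$ ends within $N_0$ calls with conditional probability at most $1/16$.

Suppose $N\le N_0T/2$. If all stages end, at least $T/2$ of them end within $N_0$ calls. By Markov's inequality, this has probability at most $1/8$. By Steps 3 and 4, the algorithm then succeeds with probability at most $1/4$ on the random instance, and so also on some fixed instance.

A successful algorithm therefore needs
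$$N=\Omega\Big(\frac T\pi\Big)=\Omega\Big(\frac{\Delta}{\epsilon r\pi}\Big).$$
For instances I–IV, this is respectively of order
$$\frac{\Delta M}{\epsilon^3},\qquad\frac\Delta{\epsilon^4},\qquad\frac{\Delta M}{\epsilon^3}\min\Big\{\frac1\epsilon,\sqrt{\frac L\epsilon}\Big\},\qquad\frac{\Delta M\sqrt n}{\epsilon^2}.$$
Taking the larger of the first two proves item 1 for (3). The last two prove items 2 and 3.

**Step 6: the constrained problem.** Build the instances above with $M=m$ and accuracy $6\epsilon$, in dimension $d-1$. Add a scalar variable $\zeta$, and set
$$f_0(w,\zeta)=\zeta/2,\qquad F_j((w,\zeta),\xi)=\big(H_j(w,\xi)-\zeta\big)/2.$$
Assumption 3.1 and the smoothness bounds are preserved.

Every constraint has $\zeta$-derivative $-1/2$, so the first part of Assumption 5.3 holds with $\gamma=1/2$. The point $(0,a)$ is feasible, and $f_0+8f_+\ge\Phi/2$ everywhere. So the second part holds with $(0,a)$ as the starting point.

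At a $(\delta,\epsilon)$-KKT point, the $\zeta$-coordinate of the gradient condition gives $\sum_j\alpha_j\ge1-2\epsilon\ge1/2$. Put $p=\alpha/\sum_j\alpha_j$. The other coordinates give $\|\sum_jp_jg_j\|\le4\epsilon$ for some $g_j\in\partial_\delta h_j(w)$. Feasibility and complementarity give
$$\Phi(w)-\sum_jp_jh_j(w)\le(\Phi(w)-\zeta)+\sum_jp_j|h_j(w)-\zeta|\le6\epsilon.$$
Thus $w$ is $(\delta,6\epsilon)$-stationary for (3). Each call to the constrained problem can be simulated with at most one call to (3), so the lower bounds transfer. ∎
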